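# The Price of Steering: Self-Interested Influencers in Social Media Communities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the content market of Su and Marbach, producers choose their topics to maximize the social support of a single influencer. We ask what happens if the influencer exploits this. We let it commit to a support policy, anticipate the consumers' responses, and maximize the support that it receives itself. We fix the consumers' attention budget and delay function, keep the additive utilities of the original model, and study the worst-case ratio of optimal to realized welfare over all communities with $N$ members and influencer budget $K$. Once $K$ is bounded away from an explicit threshold, and above it, the ratio is $O(1+N/K)$. As $N\to\infty$ and $K/N\to\infty$, it converges to an explicit constant in $(2,3]$. As $K\to\infty$ and $K/N\to0$, it is asymptotic to an explicit multiple of $N/K$. The original game has no comparable guarantee. For each large enough $N$ and all large enough $K$, it can have no pure equilibrium, or only pure equilibria with an arbitrarily small fraction of the optimal welfare.

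## 1. Introduction

What happens to a market when the agent who transmits its prices has a stake in the outcome? Sellers who cannot observe demand must rely on a signal, and whoever controls that signal decides what they produce.

Su and Marbach [1] identify such a signal in social media communities. Consumers reward content with social support, such as likes and shares. An influencer collects content for its followers and supports the producers who serve them best. Producers cannot observe the consumers, so they maximize the support of the influencer. Su and Marbach show that the best equilibrium of this game maximizes social welfare when the community and the influencer's budget are large. How large they must be depends on the community's interests and abilities.

Their influencer is *truthful*: it takes the topics and the following rates as given, so its support reflects the current value of each producer. However, it could also use its support to make producers change topics, and it has a reason to do so. It earns nothing from consumers who follow a producer directly, so it prefers content that is consumed through its own feed. We call this use of support *steering*, and we ask two questions.

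1. How much welfare can a community lose when its influencer steers?
2. Is a community better off with a truthful influencer?

We call the worst-case ratio of optimal to steered welfare the *price of steering*. The worst case ranges over all topic spaces, interests, abilities and outside sources. The consumers' budget $M$ and the delay function $\theta$ are fixed. Our results are as follows.

*A bound for all communities.* Let $K$ be the influencer's budget and $N$ the size of the community. The price of steering is infinite if $\theta(K)<\theta'(M)/\theta'(0)$. It is $O(1+N/K)$ whenever $K$ exceeds this threshold by a fixed margin.

*Large budgets.* As $N\to\infty$ and $K/N\to\infty$, the price converges to an explicit constant $\rho\in(2,3]$. For $\theta(t)=1-e^{-t}$ we have $\rho=2+e^{-M}$.

*Small budgets.* As $K\to\infty$ and $K/N\to0$, the price is asymptotic to an explicit multiple of $N/K$. In this regime, steering can be worse than a truthful equilibrium by the same factor.

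*Truthful influencers.* For each large enough $N$ and all large enough $K$, the truthful game can have no pure equilibrium. It can also have only pure equilibria that lose almost all welfare. Steering can therefore improve on the best pure truthful equilibrium by an unbounded factor.

Section 2 reviews related work. Sections 3 and 4 define the model and the two games. Sections 5 and 6 state the results, Section 7 interprets them, and Section 8 concludes. The proofs are in the appendices.

## 2. Related Work

### 2.1 Influencers as Information Proxies

The model and the truthful game are due to Su and Marbach [1], who use related following-rate utilities in [2]. They leave open how much welfare is lost in communities where their efficiency result does not apply. That result rests on a fixed lower bound on every member's interest in every topic. Our bounds do not depend on such a quantity. May et al. [3] study the efficiency of equilibria among competing curators, who select from content that they do not shape.

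### 2.2 Attention as an Incentive

Ghosh and McAfee [4] use exposure to reward content quality. Ohayon, Taitler and Ben-Porat [5] design attention rules for a platform that maximizes welfare.

The closest work in motivation is by Chen, Li and Preuss [6]. Their platform commits to an attention rule that maximizes advertising revenue, and they compare the outcome with the viewer-optimal one. Like them, we use the standard device of withholding attention from a producer who disobeys. The settings differ in two ways. Their viewers reach creators only through the platform, whereas our consumers can bypass the influencer. Their creators choose effort under private information, whereas our producers choose topics.

### 2.3 Self-Interested Intermediaries

Hagiu and Jullien [7] explain why an intermediary may direct consumers away from their best match. Ali et al. [8] study an intermediary whose choice of quality is distorted because consumers can bypass it and produce content themselves. Our influencer produces nothing and acts through the choices of others.

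### 2.4 Worst-Case Welfare

Yao et al. [9] bound the price of anarchy of competing creators under a fixed recommendation rule. In our setting, the rule is chosen by an interested party, with the usual convention for optimal commitment [10]. Two of our upper bounds mix a realized profile with an optimal one, an idea familiar from smoothness arguments [11].

## 3. Mathematical Model

We restate the model of [1] in shorter notation.

### 3.1 Topics and Members

A community has a set $\mathcal T$ of topics and a set $\mathcal C\subset\mathcal T$ of $N\ge2$ members, each identified with its main interest. Every member both produces and consumes.

**Assumption 1.** The set $\mathcal T$ is a compact convex subset of a normed space, with distance $d$. The interest function $f$ and the ability function $g$ map $\mathbb R_+$ to $[0,1]$ and are continuous and strictly decreasing.

Producer $z$ chooses a topic $x_z$, and we write $X=(x_z)_{z\in\mathcal C}$. The value of $z$ to consumer $y$ is
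$$b_{zy}=g(d(x_z,z))\,f(d(x_z,y))\quad(y\ne z),\qquad b_{zz}=0. \tag{1}$$
Sources outside the community have value $c>0$, which is $r_0B_0/r_p$ in the notation of [1]. A *community* is a tuple $(\mathcal T,\mathcal C,f,g,c)$.

### 3.2 Following Rates and Utility

**Assumption 2.** The delay function $\theta$ is strictly increasing, strictly concave and continuously differentiable on $[0,\infty)$, with $\theta(0)=0$ and $\lim_{t\to\infty}\theta(t)=1$.

The influencer follows producer $z$ at rate $m_z\ge0$. The vector $m$ is *feasible* if $\sum_z m_z\le K$. The value of the influencer to consumer $y$ is
$$V_y=\sum_z\theta(m_z)\,b_{zy}.$$
Consumer $y$ follows the influencer at rate $a_y$, producer $z$ at rate $\mu_{zy}$, and the outside sources at rate $\lambda_y$. These rates are nonnegative and sum to at most $M$. The consumer chooses them to maximize
$$U_y=\theta(a_y)V_y+\sum_z\theta(\mu_{zy})\,b_{zy}+c\,\theta(\lambda_y). \tag{2}$$

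We fix $\theta$ and $M>0$ throughout, and all constants may depend on them. We write
$$\kappa=\theta'(0),\qquad \beta=\theta'(M)/\theta'(0)\in(0,1).$$

### 3.3 Social Support and Social Welfare

The first term of (2), $I_y=\theta(a_y)V_y$, is the social support that $y$ gives to the influencer. We denote the second term by $D_y$. With every consumer at its optimal rates, let
$$I=\sum_y I_y,\qquad \Phi=\sum_y U_y$$
be the influencer's total support and the social welfare. By Lemma 1 in Appendix A, these are well-defined continuous functions of $(m,b)$, and hence of $(m,X)$. The optimal welfare $\Phi^*$ is the maximum of $\Phi(m,X)$ over all feasible $m$ and all $X$.

## 4. Games with a Truthful and a Steering Influencer

In both games, producer $z$ maximizes the support $\theta(m_z)$ that it gets from the influencer.

### 4.1 Truthful Influencer

Given the rates $a=(a_y)$ and the topics $X$, put
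$$\Gamma_z=\sum_y\theta(a_y)\,b_{zy}.$$
Let $m(a,X)$ be the feasible vector that maximizes $\sum_z\theta(m_z)\Gamma_z$. If $a=0$, we set $m_z(a,X)=K/N$, as in Assumption 4 of [1].

**Definition 1.** A *truthful equilibrium* consists of topics $X$, a vector $m$ and consumer rates such that:

1. the consumer rates are optimal for $(m,X)$;
2. $m=m(a,X)$;
3. no producer $z$ can increase $m_z(a,X)$ by changing $x_z$ alone.

This is the pure Nash equilibrium of the game with imperfect information in [1].

### 4.2 Steering Influencer

A steering influencer first announces a policy that maps each topic profile to a feasible $m$. The producers then play a pure equilibrium, and the consumers choose their optimal rates. The influencer selects the policy and the equilibrium so as to maximize $I$.

Every pair $(m,X)$ with $m$ feasible can be induced. The influencer gives $z$ the rate $m_z$ if $z$ chooses $x_z$, and zero otherwise. Then $x_z$ is a dominant strategy, and it is strictly dominant if $m_z>0$. By continuity, all rates can be made positive at an arbitrarily small cost. The outcomes of this game are therefore the following.

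**Definition 2.** A *steered outcome* is a pair $(m,X)$ that maximizes $I(m,X)$ over all feasible $m$ and all $X$. The *price of steering* is
$$R(N,K)=\sup\frac{\Phi^*}{\Phi(m,X)},$$
where the supremum is over all communities of size $N$ and all their steered outcomes.

A steered outcome always exists, by compactness.

## 5. Results on the Price of Steering

### 5.1 A Bound for All Communities

**Proposition 1.**

(a) *For every $k$ with $\theta(k)>\beta$ there is a constant $H_k$ such that*
$$R(N,K)\le H_k\,(1+N/K)\qquad\text{for all } N\ge2,\ K\ge k.$$

(b) *If $\theta(K)<\beta$, then $R(N,K)=\infty$ for all $N\ge2$.*

The proof is in Appendix B. The example for part (b) has an influencer that cannot attract any follower, and that is therefore indifferent among all outcomes.

### 5.2 Large Budgets

The sharp constants come from a consumer who divides its budget between an influencer of value $v$ and one other source of value $1$. For $v\ge0$ let
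$$u(v)=\max_{0\le t\le M}\big[v\,\theta(t)+\theta(M-t)\big].$$
Let $\alpha(v)$ be the maximizer, and let $h(v)=v\,\theta(\alpha(v))$ be the support that the influencer receives. Define
$$\rho=\sup_{v\ge0}\frac{2h(v)+\theta(M)}{u(v)}.$$

**Proposition 2.**

(a) *We have $R(N,K)\le\rho+o(1)$ as $K/N\to\infty$, uniformly in $N$.*

(b) *If $N\to\infty$ and $K/N\to\infty$, then $R(N,K)\to\rho$.*

(c) *We have $2+\beta\le\rho\le3$. If $\theta(t)=1-e^{-t}$, then $\rho=2+e^{-M}$.*

The proof is in Appendix C. Letting $M\to0$ in part (c) shows that $3$ is the best bound on $\rho$ that holds for all $\theta$ and $M$.

### 5.3 Small Budgets

Define
$$J=\sup_{k>0}\frac{h(\theta(k))}{k}.$$
This is the most support per unit of budget that the influencer can earn by relaying a producer of value $1$ to a consumer who has no other source. We have $0<J\le\kappa\,\theta(M/2)$ (see Appendix A.1).

**Proposition 3.** *If $K\to\infty$ and $K/N\to0$, then*
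$$R(N,K)=(1+o(1))\,\frac{\theta(M)}{J}\cdot\frac NK.$$
*In this regime there are also communities with a truthful equilibrium whose welfare is at least $(1-o(1))\,\theta(M)N/(JK)$ times that of every steered outcome.*

The proof is in Appendix D. Propositions 1 and 3, together with $R\ge1$, show that $R(N,K)=\Theta(1+N/K)$ uniformly over all $N$ and all $K$ above a constant.

The lower bounds in Propositions 2 and 3 hold for every steered outcome of the communities that we construct. Both constants therefore stay the same if the influencer breaks ties in favor of welfare.

## 6. Results on the Truthful Influencer

**Proposition 4.** *For every $N\ge3+16/\beta$ there is a $K_0$ with the following properties.*

(a) *Some community of size $N$ has no truthful equilibrium for any $K\ge K_0$.*

(b) *For every $\varepsilon>0$ there is a community of size $N$ such that, for all $K\ge K_0$, truthful equilibria exist and each has welfare at most $\varepsilon\Phi^*$.*

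*In both parts, $\mathcal T$ is a Euclidean ball.*

The proof is in Appendix E. By Proposition 2, every steered outcome of the communities in part (b) has welfare at least $\Phi^*/4$ once $K$ is large.

Part (a) contradicts Proposition 3 of [1], which asserts that a truthful equilibrium always exists. The argument there applies Brouwer's theorem to the producers' best responses, and derives their continuity from the maximum theorem. That theorem gives a continuous optimal value, but in general no continuous choice of an optimal topic. There is no conflict with the efficiency result of [1], whose thresholds depend on $f$ and $g$.

## 7. Discussion of Results

### 7.1 Sources of the Loss

With a large budget, the influencer ignores two things. The first is the utility of direct following, which can be as large as the utility that passes through the influencer. This accounts for the term $2h(v)$ in $\rho$. The second is the outside utility that consumers give up to follow the influencer. This accounts for the term $\theta(M)$.

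With a small budget, the influencer can relay only $O(K)$ producers well, but it can still direct all $N$ of them. In the worst community it gives a tiny rate to almost every producer, and draws each away from a consumer who would have followed it directly.

### 7.2 When Steering Is Harmless

In the regime of [1], steering costs nothing. Fix $\mathcal T,f,g,c$ and $k>0$, and let $K\ge kN$. All values $b_{zy}$ with $z\neq y$ are at least some $b_{\min}>0$, so uniform rates give $\Phi^*=\Omega(N^2)$.

At a welfare optimum, put $S=\sum_z\theta(m_z)$. Lemma 1(b) gives $\Phi^*\le N\kappa M\max\{S,1,c\}$, so $S\to\infty$ as $N\to\infty$. For large $N$ we thus have $V_y\ge b_{\min}(S-1)\ge\max\{1,c\}/\beta$, and every consumer follows only the influencer. Then $I=\Phi^*$ at the optimum. Since $\Phi\ge I$, every steered outcome is optimal. This is the same disappearance of direct following that drives the result of [1].

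### 7.3 Scope

The constants are specific to the utility (2). As in [1], it counts content received directly and through the influencer separately. Our lower bounds use steep functions $f$ and $g$ and, except in Proposition 1(b), a dimension that grows with $N$.

Proposition 4 concerns pure equilibria, and we make no claim about mixed ones. The truthful equilibria in Propositions 3 and 4(b) are ones in which nobody follows the influencer, so the producers are indifferent among topics.

## 8. Conclusion

An influencer that informs producers can also direct them. Provided that its budget is above a fixed threshold, the resulting loss is bounded in terms of the budget per member, whatever the community's interests are. Three questions remain open: the exact price at a fixed ratio $K/N$, the price in topic spaces of fixed dimension, and the effect of competition among several steering influencers.

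## Appendix A. Preliminary Results

### A.1 Optimal Following Rates

**Lemma 1.** *Let $v_1,\dots,v_q\ge0$ with $\bar v=\max_jv_j>0$. Consider maximizing $\sum_jv_j\theta(t_j)$ over $t\ge0$ with $\sum_jt_j\le M$.*

(a) *The solution is unique, is continuous in $v$, and uses the whole budget. There is a $\nu>0$ such that $v_j\theta'(t_j)\le\nu$ for all $j$, with equality if $t_j>0$.*

(b) *If $v_j\le\beta\bar v$, then $t_j=0$. The optimal value lies between $\theta(M)\bar v$ and $\kappa M\bar v$.*

(c) *The rate $t_j$ is nondecreasing in $v_j$ and nonincreasing in every other value.*

*Proof.* (a) Since $\theta'>0$, the whole budget goes to sources of positive value. On these the objective is strictly concave, which gives uniqueness. A unique maximizer is continuous by the maximum theorem. The last claim is the first-order condition.

(b) We have $\nu\ge\bar v\,\theta'(M)$. If $t_j>0$, then $v_j\kappa>\nu$, so $v_j>\beta\bar v$. The lower bound on the value comes from following only the best source. The upper bound comes from $\theta(t)\le\kappa t$.

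(c) Raise some values other than $v_j$. If $\nu$ decreased, every positive rate would strictly increase, which violates the budget. So $\nu$ does not decrease, and $t_j$ does not increase. By scaling, raising $v_j$ is equivalent to lowering all other values proportionally. ∎

Parts (a) and (c) hold for any budget, so they also apply to the truthful influencer.

The lemma and the first-order conditions show that $\alpha$ and $h$ are continuous and nondecreasing. They also show that $\alpha(v)>0$ exactly when $v>\beta$, that $\alpha(1)=M/2$, and that $\alpha(v)=M$ for $v\ge1/\beta$. In particular, $h(\theta(k))$ is positive for large $k$ and at most $\kappa k\,\theta(M/2)$. This gives $0<J\le\kappa\,\theta(M/2)$.

Let $w>0$ be the value to $y$ of any source other than the influencer. Setting all remaining values to zero and applying Lemma 1(c) gives
$$a_y\le\alpha(V_y/w),\qquad I_y\le w\,h(V_y/w). \tag{3}$$
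Equality holds if $y$ follows no third source.

**Lemma 2.** *For each $s\in(\beta,1)$ there is an $\underline a(s)>0$ with the following property. Let $Z\subseteq\mathcal C$ satisfy $\theta(m_z)=s$ for all $z\in Z$, and assume that $|Z|=1$ or $s>1/2$. Let $w\ge c$ satisfy $w\ge b_{zy}$ for all $z\notin Z$. If $V_y\ge w/\beta$, then $a_y\ge\underline a(s)$.*

*Proof.* By Lemma 1(b), $y$ follows only the influencer and producers in $Z$. If it follows no producer, then $a_y=M$. If it follows exactly one producer $z$, then $a_y=\alpha(V_y/b_{zy})\ge\alpha(s)>0$.

If it follows at least two, then $s>1/2$. Each of them has value at least $\nu/\kappa$, so $V_y\ge2s\nu/\kappa$. Since $V_y\theta'(a_y)\le\nu$, we get $\theta'(a_y)\le\kappa/(2s)<\kappa$. By continuity of $\theta'$, this bounds $a_y$ away from zero. ∎

### A.2 Hybrid Allocations

In the upper bounds, $(m^\circ,X^\circ)$ is a steered outcome and $(m^*,X^*)$ is a welfare optimum. The same superscripts mark the associated quantities. Put
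$$w_y=\max\{c,\ \max_zb^\circ_{zy}\}.$$
By Definition 2 and Lemma 1(b), for every feasible $m$ and every $X$,
$$I(m,X)\le I^\circ\le\Phi^\circ,\qquad Nc\,\theta(M)\le\theta(M)\sum_yw_y\le\Phi^\circ. \tag{4}$$

For a set $Z\subseteq\mathcal C$ and a rate $r$, the *$(Z,r)$-hybrid* is the following allocation. Each $z\in Z$ has topic $x^*_z$ and rate $r$. Each $z\notin Z$ has topic $x^\circ_z$ and rate $0$. The hybrid is feasible if $|Z|r\le K$. In it, the outside sources and the producers not in $Z$ have value at most $w_y$ to consumer $y$.

### A.3 Step Functions

Our examples are easiest to describe with nonincreasing, left-continuous step functions $f_0,g_0:\mathbb R_+\to[0,1]$. The next lemma transfers them to functions that satisfy Assumption 1.

Extend $f_0$ by $f_0(0)$ to negative arguments, and put
$$f_j(t)=(j-1)\int_{t-1/j}^tf_0(r)\,dr+\frac{e^{-t}}j.$$
Define $g_j$ in the same way. These functions satisfy Assumption 1 and converge pointwise to $f_0$ and $g_0$. The matrices given by (1) therefore satisfy $b^j(X)\to b^0(X)$ for every $X$.

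Fix $\mathcal T,\mathcal C,c$ and $K$. A pair $(m,b)$ with $m$ feasible is a *limit outcome* if:

1. $0\le b\le b^0(X)$ entrywise for some $X$;
2. $I(m,b)\ge I(m',b')$ whenever $m'$ is feasible and $b'$ arises from $b$ by replacing some rows by the corresponding rows of some $b^0(X')$.

**Lemma 3.** *Suppose that every limit outcome has welfare at most $W$. Then for all large $j$, every steered outcome for $(f_j,g_j)$ has welfare at most $W+1$.*

*Proof.* Otherwise, take steered outcomes $(m^j,X^j)$ that violate the bound. Pass to a subsequence along which $(m^j,X^j,b^j(X^j))$ converges to some $(m,X,b)$.

If $t_j\to t>0$ and $0<\epsilon<t$, then $\limsup f_j(t_j)\le f_0(t-\epsilon)$. Left-continuity gives $\limsup f_j(t_j)\le f_0(t)$, and this is immediate for $t=0$. The same holds for $g_j$, so $b\le b^0(X)$.

For the second property, compare $(m^j,X^j)$ with the allocation that uses $m'$, the topics $X'$ in the replaced rows, and the topics $X^j$ in the other rows. Then take limits, using the continuity of $I$. Hence $(m,b)$ is a limit outcome with welfare at least $W+1$, a contradiction. ∎

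## Appendix B. Proof of Proposition 1

**Part (a).** Choose $k_1\ge k$ with $\theta(k_1)>1/2$. If $K<k_1$, let $n=1$ and $r=k$. Otherwise let $n=\min\{N,\lfloor K/k_1\rfloor\}$ and $r=k_1$. In both cases $nr\le K$ and $N/n\le1+2k_1N/K$. Put $s=\theta(r)$.

Let $S_z=\sum_yb^*_{zy}$, and let $Z$ consist of $n$ producers with the largest $S_z$. In the $(Z,r)$-hybrid we have
$$\sum_yV_y\ge\frac{sn}N\sum_zS_z.$$
Lemma 2 gives $I_y\ge\theta(\underline a(s))\,(V_y-w_y/\beta)$ for every $y$, since the right-hand side is negative when the lemma does not apply. Summing over $y$ and using (4), we obtain
$$\frac{sn}N\sum_zS_z\le\Big(\frac1{\theta(\underline a(s))}+\frac1{\beta\,\theta(M)}\Big)\Phi^\circ.$$
By (2) and (4), we also have $\Phi^*\le2\sum_zS_z+\Phi^\circ$. Since $s$ takes only the values $\theta(k)$ and $\theta(k_1)$, part (a) follows.

**Part (b).** Let $\mathcal T=[-4,4N]$. Place two members at $0$ and $1$, and the others at $4,8,\dots,4(N-2)$. For small $\delta>0$, take $f=g$ with $f(0)=1$, $f(1)\ge1/2$ and $f(3/2)\le\delta$. Then $b_{zy}\le\delta$ unless $\{z,y\}=\{0,1\}$.

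Put $c=N\delta/(\beta-\theta(K))$. For every allocation,
$$V_y\le\theta(K)\max_zb_{zy}+N\delta\le\beta\max\{c,\ \max_zb_{zy}\}.$$
By Lemma 1(b), $I$ is identically zero, so every allocation is a steered outcome. If all producers choose the topic $-4$, the welfare is at most $\kappa MNc$, which tends to zero with $\delta$. On the other hand, $\Phi^*\ge\theta(M)/2$. ∎

## Appendix C. Proof of Proposition 2

### C.1 Upper Bound

Put $s=\theta(K/N)$ and
$$\eta(s)=\max\{\theta(\mu)-\theta(a):\ a,\mu\in[0,M],\ \theta'(\mu)\ge s\,\theta'(a)\}\ge0.$$
As $\theta'$ is continuous and strictly decreasing, compactness gives $\eta(s)\to0$ as $s\to1$.

Consider the topics $X^*$ with the uniform rates $m_z=K/N$. Then $V_y=s\sum_zb^*_{zy}\ge sV_y^*$, and hence $U_y\ge sU_y^*$. If $y$ follows $z$ directly, Lemma 1(a) gives
$$b^*_{zy}\,\theta'(\mu_{zy})\ge V_y\,\theta'(a_y)\ge s\,b^*_{zy}\,\theta'(a_y).$$
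Thus $\theta(\mu_{zy})\le\theta(a_y)+\eta(s)$, and so $sD_y\le I_y+\eta(s)V_y$. Since $V_y\le U_y/\theta(M)$, equation (2) yields
$$\Big(s-\frac{\eta(s)}{\theta(M)}\Big)U_y\le2I_y+c\,\theta(M).$$
For $s$ close to $1$ the bracket is positive. Summing over $y$ and using $I\le I^\circ$ gives
$$s\Big(s-\frac{\eta(s)}{\theta(M)}\Big)\Phi^*\le\sum_y\big(2I_y^\circ+c\,\theta(M)\big). \tag{5}$$

Let $v=V_y^\circ/c$. By (3) we have $I^\circ_y\le c\,h(v)$. Also $U_y^\circ\ge c\,u(v)$, since $y$ may ignore all producers. Therefore $2I^\circ_y+c\,\theta(M)\le\rho\,U^\circ_y$, and the right-hand side of (5) is at most $\rho\,\Phi^\circ$. This proves part (a).

### C.2 Lower Bound

Fix $v>\beta$ and $\varepsilon>0$. Let $N\to\infty$ and $s=\theta(K/N)\to1$. Implicit constants may depend on $v$ and $\varepsilon$.

**The community.** There are $n=\lfloor\sqrt N\rfloor$ pairs of *specialists* and $L=N-2n$ *ordinary* members. Their distances are as follows.

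| Members | Distance |
|---|---|
| partners in a pair | 1 |
| a specialist and an ordinary member | 3 |
| two ordinary members | 4 |
| specialists in different pairs | 5 |

This is a metric. A triangle with a side of length $1$ has its other two sides equal, and all other triangles have sides in $[3,5]$. The Fréchet map $y\mapsto(d(y,z))_{z}$ embeds it isometrically in $\mathcal T=[0,5]^N$ with the maximum norm.

For each specialist $z$ there is a topic $\hat x_z\in\mathcal T$ within distance $1$ of $z$ and within distance $2$ of every ordinary member. Indeed, in each coordinate these conditions define pairwise intersecting intervals, and such intervals have a common point.

Define $c$ and $\varphi$ by
$$Lc\,h(v)=(1+\varepsilon)\,2n\,\theta(M/2),\qquad 2n\varphi=cv. \tag{6}$$
Then $Lc=\Theta(n)$, $c\to0$ and $L\varphi=O(1)$. Let $g_0$ be the indicator of $[0,1]$. Let $f_0$ equal $1$ at $0$, equal $\varphi$ on $(0,2]$, and vanish beyond $2$.

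A producer has positive value only to members within distance $3$ of it, and any two of these members are within distance $4$ of each other. This has three consequences.

- An ordinary producer serves at most one pair and no ordinary member, with values at most $\varphi$.
- A specialist whose topic is its partner's main interest serves only the partner, with value $1$. We call such a specialist *dedicated*.
- Any other specialist serves only its partner and ordinary members, with values at most $\varphi$. At $\hat x_z$ it has value $\varphi$ to every ordinary member.

**Limit outcomes.** Let $(m,b)$ be a limit outcome with $b\le b^0(X)$, and let $\tau$ be the fraction of specialists who are dedicated under $X$. An ordinary consumer has $V_y\le(1-\tau)cv$. By (3) and the monotonicity of $\alpha$, it gives support $I_y\le(1-\tau)\,c\,h(v)$.

For a specialist $y$, let $e_y$ be the sum of $b_{zy}$ over all producers $z$ other than a dedicated partner. These sums total at most $2L\varphi+2n\varphi=O(1)$. If the partner is not dedicated, then $I_y\le e_y$.

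Suppose that the partner is dedicated and has value $w\le1$. Choose $\zeta>0$ with $h(1+\zeta)\le(1+\varepsilon/2)\theta(M/2)$. If $e_y<\zeta w$, then (3) gives $I_y\le(1+\varepsilon/2)\theta(M/2)$. Otherwise $I_y\le w+e_y\le(1+1/\zeta)e_y$. Adding these bounds and using (6), we obtain
$$I(m,b)\le2n\,\theta(M/2)\,(1+\varepsilon-\tau\varepsilon/2)+O(1).$$

Now use uniform rates and move every specialist $z$ to $\hat x_z$. For large $N$ we have $\varphi\le\beta c$, so ordinary consumers follow no producer directly. Their total support is
$$Lc\,h(sv)=2n\,\theta(M/2)\,(1+\varepsilon-o(1)).$$
This cannot exceed $I(m,b)$. Hence $\tau=o(1)$, uniformly over limit outcomes.

By Lemma 1(b), the specialists have total utility at most $\kappa M(2n\tau+\sum_ye_y+2nc)=o(n)$. Each ordinary member has utility at most $c\,u(v)+\kappa M\varphi$. Every limit outcome thus has welfare at most $(1+o(1))\,Lc\,u(v)$.

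**The optimum.** Make every specialist dedicated and use uniform rates. Each specialist obtains at least $(1+s)\theta(M/2)$, and each ordinary member at least $c\,\theta(M)$. By (6), the welfare is at least
$$Lc\Big(\frac{(1+s)\,h(v)}{1+\varepsilon}+\theta(M)\Big).$$

For each $(N,K)$, pass to $(f_j,g_j)$ with $j$ large. By Lemma 3 and continuity, both welfare bounds change by at most $1$. Therefore
$$\liminf R(N,K)\ge\frac{2h(v)/(1+\varepsilon)+\theta(M)}{u(v)}.$$
Let $\varepsilon\to0$ and take the supremum over $v>\beta$. For $v\le\beta$ the ratio that defines $\rho$ equals $1$, so this supremum is $\rho$. Part (b) follows.

### C.3 The Constant $\rho$

We have $h(v)\le u(v)$ and $\theta(M)\le u(v)$, so $\rho\le3$. At $v=1/\beta$ we have $h(v)=u(v)=\theta(M)/\beta$, so $\rho\ge2+\beta$.

Now let $\theta(t)=1-e^{-t}$, so that $\beta=e^{-M}$. Put $\lambda=M-\alpha(v)$. Since $h(v)=u(v)-\theta(\lambda)$, it remains to show that
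$$\beta u(v)-\theta(M)+2\theta(\lambda)\ge0.$$
This is clear for $v\le\beta$, where $\lambda=M$, and for $v\ge1/\beta$, where $u(v)=v\,\theta(M)$. In between, put $t=e^{-\lambda}$. The first-order condition gives $v=t^2/\beta$ and $u(v)=t^2/\beta+1-2t$. The left-hand side then equals $(1-t)^2+2\beta(1-t)\ge0$. ∎

## Appendix D. Proof of Proposition 3

### D.1 Upper Bound

Fix $\varepsilon\in(0,1)$ and a rate $k$ with $s=\theta(k)>\beta$. Put
$$p=(1-\varepsilon)\frac K{kN},\qquad q=\Big\lceil\frac1{s\beta^3}\Big\rceil.$$
Then $p\to0$ and $Np\to\infty$. Let $Z$ contain each producer independently with probability $p$. Let $\tilde I_y$ be the support of $y$ in the $(Z,k)$-hybrid if this hybrid is feasible, and zero otherwise. By (4),
$$\sum_y\mathbb E\,\tilde I_y\le\Phi^\circ. \tag{7}$$

Suppose that we condition on the intersection of $Z$ with a fixed set, and that this intersection has at most $q$ elements. The hybrid is then feasible with probability at least
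$$\xi=\Pr\big(q+\mathrm{Bin}(N,p)\le K/k\big).$$
Chebyshev's inequality gives $\xi\to1$.

Fix a consumer $y$, and write $b_z=b^*_{zy}$ and $\bar b=\max_zb_z$. Define
$$P=\{z:b_z>\beta\bar b\},\qquad P'=\{z:b_z>\beta^2\bar b\}.$$
At the optimum, $y$ follows no producer outside $P$, by Lemma 1(b). Hence
$$D_y^*\le\theta(M)\sum_{z\in P}b_z,\qquad D_y^*\le\kappa M\bar b. \tag{8}$$

If $w_y>\beta^2\bar b$, then $D_y^*\le\kappa Mw_y/\beta^2$. Suppose instead that $w_y\le\beta^2\bar b$. We claim that
$$\mathbb E\,\tilde I_y\ge(1-\varepsilon)\,\xi\,p\,h(s)\,\frac{D_y^*}{\theta(M)} \tag{9}$$
whenever $p$ is below a threshold that does not depend on the community.

*Case 1: $p|P'|\le\varepsilon$.* The events $Z\cap P'=\{z\}$, for $z\in P$, are disjoint, and each has probability at least $(1-\varepsilon)p$. On such an event, every source other than $z$ and the influencer has value at most $\beta^2\bar b<\beta b_z$, so it is not followed. Equality holds in (3), and
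$$I_y=b_z\,h(V_y/b_z)\ge b_z\,h(s).$$
Summing over $z\in P$ and using (8) gives (9).

*Case 2: $p|P'|>\varepsilon$.* Choose $P''\subseteq P'$ of size $\lceil\varepsilon/p\rceil$. As $p\to0$, the probability that $|Z\cap P''|=q$ tends to $e^{-\varepsilon}\varepsilon^q/q!>0$. On this event $V_y\ge sq\beta^2\bar b\ge\bar b/\beta$, while every other source has value at most $\bar b$. Thus $a_y=M$ and $I_y\ge\theta(M)\bar b$. By (8), $\mathbb E\,\tilde I_y$ is at least a positive constant times $\xi D_y^*$. This implies (9) for small $p$.

Combining these bounds with (4) and (7), we get
$$\sum_yD^*_y\le\Big(\frac{\kappa M}{\beta^2\theta(M)}+\frac{\theta(M)}{(1-\varepsilon)\,\xi\,p\,h(s)}\Big)\Phi^\circ.$$
By (2) and (4), we also have $\Phi^*\le2\Phi^\circ+\sum_yD_y^*$. Therefore
$$\limsup\frac KN\,R(N,K)\le\frac{\theta(M)\,k}{(1-\varepsilon)^2\,h(\theta(k))}.$$
Letting $\varepsilon\to0$ and optimizing over $k$ gives the upper bound $\theta(M)/J$.

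### D.2 Lower Bound

**The community.** Let $e_1,e_2,\dots$ be the standard basis of a Euclidean space. Place a *hub* at the origin, and a pair of partners at $\tfrac32e_i$ and $2e_i$ for each $i\le\lfloor(N-1)/2\rfloor$. If $N$ is even, place one more member at $-10e_1$. Let $\mathcal T$ be the convex hull of the members, and let $c=1/N$.

Let $n=2\lfloor(N-1)/2\rfloor-1$ and
$$\gamma=\frac J{\theta(M)\,\theta'(K/n)}.$$
Then $\gamma\to J/(\kappa\,\theta(M))\in(0,1)$. Let $f_0$ be the indicator of $\{0\}$. Let $g_0$ equal $1$ on $[0,1]$, equal $\gamma$ on $(1,2]$, and vanish beyond $2$.

Members of different pairs are more than $2$ apart. A paired producer can thus serve its partner with value $1$, or the hub with value $\gamma$, but not both and nobody else. The hub serves at most one paired member. The extra member neither serves nor is served.

**Limit outcomes.** Let $(m,b)$ be a limit outcome. Let $y_0$ be the member served by the hub, or any paired member if there is none. Let $z_0$ be the partner of $y_0$, and let $Q$ be the set of the $n$ paired members other than $z_0$. Put $K'=\sum_{z\in Q}m_z$. Let $Z\subseteq Q$ be the set of producers with positive value to their partners. We show that $Z$ is empty.

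For $z\in Z$, the partner has no other producer of positive value. By (3), its support is at most $h(\theta(m_z))\le Jm_z$. With $F(t)=\theta(M)\,\gamma\,\theta(t)$, we obtain
$$I(m,b)\le J\sum_{z\in Z}m_z+\sum_{z\in Q\setminus Z}F(m_z)+E, \tag{10}$$
where $E=I_{y_0}+\theta(M)\,\theta(m_{z_0})\,b_{z_0,\mathrm{hub}}\le3$.

Suppose that all of $Q$ serves the hub and shares a total rate $t\le K$ equally. The value of the influencer to the hub is then at least
$$\gamma n\,\theta(t/n)\ge\gamma t\,\theta'(K/n)=Jt/\theta(M).$$
If $t\ge\theta(M)/(\beta J)$, the hub follows only the influencer. Taking $t=K$, with rate zero outside $Q$, shows that $I(m,b)\ge JK$. Since (10) gives $I(m,b)\le\kappa K'+3$, we conclude that $K'\to\infty$, uniformly over limit outcomes.

Now take $t=K'$, and keep the rows and rates outside $Q$ unchanged. This does not affect $y_0$. With $t_0=K'/n$, the second property of a limit outcome gives
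$$I(m,b)\ge nF(t_0)+E. \tag{11}$$
Put $\Delta=F(t_0)-t_0F'(t_0)$, which is positive by strict concavity. We have $F(t)\le F'(t_0)t+\Delta$ for all $t\ge0$, and $J=F'(K/n)\le F'(t_0)$. Thus (10) yields
$$I(m,b)\le F'(t_0)K'+(n-|Z|)\Delta+E=nF(t_0)+E-|Z|\Delta.$$
Together with (11), this forces $Z=\emptyset$.

Only the hub and $y_0$ can therefore receive content of positive value from the community. The hub has utility at most $\theta(M)\gamma\kappa K+\kappa M$, and all other members together have utility $O(1)$. Every limit outcome has welfare at most $(1+o(1))JK$. By Lemma 3, so does every steered outcome for $(f_j,g_j)$ with $j$ large.

**A truthful equilibrium.** Let every paired member choose its partner's main interest, let the other members choose their own, and use uniform rates. For large $j$ the welfare is at least $(1-o(1))N\theta(M)$. This proves the lower bound on $R$.

Under $(f_0,g_0)$, each paired consumer has a producer of value $1$ and $V_y=\theta(K/N)<\beta$. Each other consumer has $V_y=0<\beta c$. These inequalities are strict, so by Lemma 1(b) nobody follows the influencer when $j$ is large. Then $m(a,X')$ is uniform for every $X'$, and the allocation is a truthful equilibrium. ∎

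## Appendix E. Proof of Proposition 4

The community is a star. When the center serves one leaf, that leaf starts to follow the center directly and counts for less in the influencer's signal. The center then prefers another leaf.

### E.1 The Community

Let $n=N-1\ge2+16/\beta$, and let $\mathcal T$ be the ball of radius $3$ about the origin of $\mathbb R^n$. The members are the *center* $o$ at the origin and the *leaves* $e_1,\dots,e_n$.

Since $\alpha$ is continuous and $\alpha(1)=M/2$, we can choose $\sigma\in(0,1/2)$ such that
$$(1-\sigma)\,\theta(M)-n\sigma>\theta(\alpha(1+2n\sigma)). \tag{12}$$
Let $0<\delta<\beta\sigma/(4N)$ and $0<c\le\sigma$. Choose $f$ and $g$ satisfying Assumption 1 with
$$f(0)=1,\quad f(1/10)\le\sigma,\quad f>\sigma/2,\qquad g(1)\ge1-\sigma,\quad g(11/10)\le\delta.$$
Leaves are $\sqrt2>12/10$ apart, so the value of one leaf to another is always at most $\sigma$. The center has value above $\sigma$ to at most one leaf.

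Let $k_1$ satisfy $\theta(k_1)=1/2$. Since $\theta'(t)\to0$ as $t\to\infty$, we can choose $K_0$ such that, for all $K\ge K_0$,
$$\theta(K/N)>\max\{\beta,1/2\},\qquad\theta'(K/N)\le\frac\sigma{4N}\,\theta'(k_1). \tag{13}$$
Note that $K_0$ does not depend on $\delta$ or $c$.

### E.2 No Equilibrium Has a Follower

Consider a truthful equilibrium with $\omega=\max_y\theta(a_y)>0$, and let $y_0$ be any consumer who attains the maximum.

*Step 1: every $z\ne y_0$ has $\theta(m_z)\ge1/2$, and its topic maximizes $\Gamma_z$.*

By choosing its own main interest, $z$ obtains $\Gamma_z\ge\omega\sigma/4$. All values $\Gamma$ are at most $N\omega$, and some producer gets rate at least $K/N$. The influencer's multiplier in Lemma 1(a) is therefore at most $N\omega\,\theta'(K/N)$. By (13), $z$ would get rate at least $k_1$. Hence it gets at least $k_1$ in equilibrium.

This holds for at least two producers, so $0<m_z<K$. Suppose that $z$ could raise $\Gamma_z$. By Lemma 1(c), its rate would not fall. If the rate stayed the same, so would the other rates, by uniqueness. Since one of these is positive, the multiplier would also stay the same. This contradicts $\Gamma_z\theta'(m_z)=\nu$. So the rate would rise, which is impossible in equilibrium.

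*Step 2: all leaves except at most one have $a_y=M$.*

Let $z\ne y_0$ be a leaf. Its topic is within distance $11/10$ of $z$, since otherwise $\Gamma_z\le N\omega\delta<\omega\sigma/4$. The topic is thus more than $1/10$ away from every other leaf. Put
$$W=\theta(a_o)+\sigma\sum_{\text{leaves }y\ne z}\theta(a_y)>0.$$
Then $\Gamma_z\le g(d(x_z,z))\,W$, whereas the topic $o$ would give at least $W/4$. By Step 1, $g(d(x_z,z))\ge1/4$. Hence $b_{zy}\ge\sigma/8$ for all $y\ne z$.

Every leaf $y$ therefore has $V_y\ge(n-2)\sigma/16\ge\sigma/\beta$. Let $y_1$ be a leaf to which the center has the largest value, and call this value $w$. For every other leaf, all sources except the influencer have value at most $\sigma$. By Lemma 1(b), these leaves have $a_y=M$.

*Step 3: the center has a better topic.*

By Step 2, the maximum $\omega$ is attained at a leaf, so Step 1 also applies to the center. By choosing a leaf other than $y_1$ as its topic, the center would obtain $\Gamma_o\ge(1-\sigma)\theta(M)$. Its current topic gives $\Gamma_o\le\theta(a_{y_1})\,w+n\sigma$. By (12),
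$$\theta(a_{y_1})\,w>\theta(\alpha(1+2n\sigma))\ge\theta(M/2)\ge\theta(M)/2. \tag{14}$$
Thus $w>1/2$, and so $V_{y_1}\le w+n\sigma\le(1+2n\sigma)w$. By (3), $a_{y_1}\le\alpha(1+2n\sigma)$. Since $w\le1$, this contradicts (14).

### E.3 Proof of Parts (a) and (b)

By Appendix E.2, every truthful equilibrium has $a=0$, and hence uniform rates $m_z=K/N$. By (13), Lemma 2 applies with $Z=\mathcal C$ and $w=c$. It gives
$$V_y<c/\beta\qquad\text{for all }y. \tag{15}$$

For part (a), note that $b_{zy}\ge g(6)\,\sigma/2$ for all $z\ne y$ and all topics. Hence $V_y\ge g(6)\,\sigma/4$. With $c=\beta\,g(6)\,\sigma/4>0$, inequality (15) fails, so no truthful equilibrium exists.

For part (b), take $c=N\delta/\beta$, which is at most $\sigma$. If all producers choose the topic $-3e_1$ and the rates are uniform, then $V_y\le N\delta=\beta c$. Nobody follows the influencer, so this is a truthful equilibrium.

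In any truthful equilibrium, (13) and (15) show that every source has value at most $2c/\beta$. By Lemma 1(b), the welfare is at most $2\kappa MN^2\delta/\beta^2$. A leaf can serve the center with value at least $1/2$, so $\Phi^*\ge\theta(M)/2$. Choosing $\delta$ small enough proves part (b). ∎
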